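\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mf}{\mathcal{M}_{X \to Y}}
\newcommand{\Mr}{\mathcal{M}_{Y \to X}}

\begin{document}

\title{On the Identifiability of Ordinal--Exponential Family Edges:\\ A Short Proof by Cumulative Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identifiability of a causal edge between an ordered-logit node and a one-parameter exponential-family node is revisited. Mishra and Mitra proved that the two directions of such an edge never produce the same joint distribution once each endpoint takes at least three values, whatever the parameters and the sufficient statistic. We prove this theorem in full in a few lines, with no lemmas and no differentiation. The proof divides the cumulative odds at the first cutpoint by those at the last. In one causal direction the quotient is constant. In the other it is a sum of exponentials in the sufficient statistic with positive coefficients, which is strictly convex and cannot take one value three times. A self-contained proof of the extension to $d$-node graphs with a known skeleton is included.
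\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal discovery asks which directed acyclic graph (DAG) generated a set of observations. Conditional independence relations determine at best a Markov equivalence class \citep{spirtes2000}, and for two dependent variables they say nothing about direction. To orient such an edge one restricts the conditional distribution of a child given its parent, and shows that no joint law obeys the restriction in both directions.

\citet{mishra2026lpm} carried this out for data that mix ordered categories with counts or continuous measurements. In their linear parametric model (LPM), an ordinal child follows the ordered logit, and any other child follows a regular one-parameter exponential family. Their main result, Theorem~1 of that paper, concerns an ordinal variable $X$ with $s \geq 3$ categories and an exponential-family variable $Y$ with at least three points of support. It states that the models $X \to Y$ and $Y \to X$ have no joint law in common. No parameter values are excepted, and the sufficient statistic $T$ is arbitrary.

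The existing proofs work with the probabilities of individual categories. Under the ordered logit these are differences of sigmoids, so their ratios have to be put in closed form and differentiated. We work with cumulative odds, in terms of which the ordered logit is defined, and examine the single quantity
\begin{equation}
\Omega(y) \triangleq \frac{\Pr(X > 1 \mid Y = y)}{\Pr(X = 1 \mid Y = y)} \cdot \frac{\Pr(X < s \mid Y = y)}{\Pr(X = s \mid Y = y)} .
\label{eq:omega}
\end{equation}
Its behavior in each direction can be read off from the definition of the model. This paper makes two contributions:
\begin{enumerate}
\item We prove the main theorem of \citet{mishra2026lpm} under its original hypotheses, by observing that $\Omega$ is constant if $Y \to X$ and a strictly convex function of $T(y)$ if $X \to Y$. The only tools are Bayes' rule and the convexity of the exponential function.
\item We deduce their two multivariate identifiability theorems in one statement. The reduction to a single edge is due to \citet{peters2011}, and we write out the short case of it that is needed, so that no external result is invoked.
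\end{enumerate}

\subsection{Notation}

We write $\G = (\mathcal{V}, \mathcal{E})$ for a DAG on $\mathcal{V} = \{1, \dots, d\}$ and $\Pa_{\G}(i)$ for the parents of node $i$, omitting the subscript when the graph is clear. A root has no parents and a sink has no children. The skeleton of $\G$ is the undirected graph underlying it. Node $i$ holds a random variable $X_i$ with support $\mathcal{X}_i \subseteq \mathbb{R}$, and $\vect{x}_{\C}$ stands for the variables indexed by $\C \subseteq \mathcal{V}$, or for their values. The sigmoid is $\sigma(z) = (1 + e^{-z})^{-1}$.

\subsection{Related Works}
\label{ss:related}

Identifiability within a Markov equivalence class has been obtained from assumptions on additive noise \citep{shimizu2006, hoyer2008} and from parametric assumptions on the conditionals, for instance for ordinal variables \citep{ni2022} and for exponential families \citep{bodik2023}. For the mixed edge considered here, \citet{shaska2025} treated a Poisson endpoint at generic parameter values. \citet{mishra2026epi} allowed exponential families whose sufficient statistic is a positive power or a logarithm, using an asymptotic comparison of posterior ratios. Their conclusion is again generic when $Y$ is discrete.

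The closest work, and to our knowledge the only one that proves the full theorem, is \citet{mishra2026lpm}. It contains three routes to the result. The first derives closed forms for two adjacent-category log-odds of the ordered logit (their Lemma~2), eliminates $T(y)$ between them, and counts the critical points of the resulting function through a quadratic equation. The second rests on their Proposition~1, that the ordered logit is not a one-parameter exponential family, which is proved by reparametrizing a plane curve of log-odds and showing that its second derivative is positive. The third, obtained by combining their Lemma~2 and Proposition~2, is the most economical. It replaces the quadratic equation by the concavity of one closed form and the convexity of the other. We keep two ideas from that paper: comparing the models through the law of $X$ given $Y$, and concluding from the fact that a strictly convex function takes each value at most twice. Our contribution is the choice of \eqref{eq:omega}, which removes the calculations between these two steps.

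The ingredients of that choice are classical. That the ratio of two cumulative odds is free of the covariate is the proportional-odds property of \citet{mccullagh1980}. The law of $X$ given $Y$ under $X \to Y$ has the form of the stereotype model of \citet{anderson1984}. In psychometrics, \citet{jansen1986} studied a related tension between exponential-family responses and merged categories, showing that the polytomous Rasch model is compatible with dichotomization only under a special condition on its parameters.

For larger graphs, \citet{peters2011, peters2014} pass from bivariate to multivariate identifiability by deleting common sinks and then selecting a youngest child. \citet{mishra2026lpm} cite this reduction to compare arbitrary orientations of a skeleton, and give a separate argument for the reversal of one edge. We use the same reduction, together with their observation that additional parents only shift the cutpoints and the link.

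\textbf{The paper proceeds as follows.} Section~\ref{sec:bg} recalls the model. Section~\ref{sec:id} states the bivariate and multivariate theorems and explains the argument, and Section~\ref{sec:conc} offers closing comments. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:bg}

This section fixes our conventions on densities and recalls the two node types of \citet{mishra2026lpm}.

\subsection{Causal DAGs}

Each support $\mathcal{X}_i$ carries a $\sigma$-finite reference measure, such as counting measure for a discrete node or Lebesgue measure for a continuous one. Densities and the phrase ``almost every'' refer to these measures and their products. A node has \emph{at least three points of support} if its reference measure is not concentrated on two points, so that every set of full measure has at least three elements. A distribution generated on $\G$ has a density of the form
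\begin{equation}
p(\vect{x}) = \prod_{i \in \mathcal{V}} p_i^{\G}\big(x_i \mid \vect{x}_{\Pa_{\G}(i)}\big).
\label{eq:markov}
\end{equation}

\subsection{Ordinal-Exponential LPM}

In an ordinal-exponential LPM, every node is of one of the two types below. A root of either type has an arbitrary strictly positive density on its support. Any other node depends on its parents through the linear predictor $z_i = \vect{w}_i^{\mathsf{T}} \vect{x}_{\Pa(i)}$, where all the edge weights in $\vect{w}_i$ are nonzero.

\subsubsection{Ordinal Nodes}

An ordinal node takes values in $\{1, \dots, s_i\}$. If it has parents, then there are real cutpoints $\gamma_{i,1} < \dots < \gamma_{i,s_i-1}$ such that
\begin{equation}
\Pr\big(X_i \leq k \mid \vect{x}_{\Pa(i)}\big) = \sigma(\gamma_{i,k} - z_i), \qquad k = 1, \dots, s_i - 1 .
\label{eq:ord}
\end{equation}
Taking successive differences gives the usual category probabilities of the ordered logit.

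\subsubsection{Exponential-Family Nodes}

An exponential-family node with parents has the conditional density
\begin{equation}
p_i^{\G}\big(x \mid \vect{x}_{\Pa(i)}\big) = H_i(x) \exp\big(\eta_i(z_i)\, T_i(x) - a_i(\eta_i(z_i))\big), \qquad x \in \mathcal{X}_i .
\label{eq:exp}
\end{equation}
Here $H_i > 0$, the sufficient statistic $T_i$ is real-valued and non-constant, $a_i$ is the log-partition function, and the link $\eta_i$ is a strictly monotone map into the natural parameter space. Every factor in \eqref{eq:markov} is therefore strictly positive.

\section{Identifiability}
\label{sec:id}

We treat a single edge first, and then graphs of any size.

\subsection{Identifiability in the Bivariate Case}

Let $X$ be ordinal on $\{1, \dots, s\}$, and let $Y$ be an exponential-family node with support $\mathcal{Y}$. The forward model $\Mf$ is the set of joint laws with density
\begin{equation}
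p(x, y) = \pi_x H(y) \exp\big(\eta(wx)\, T(y) - a(\eta(wx))\big),
\label{eq:fwd}
\end{equation}
where $\pi$ is a strictly positive probability vector and $w \neq 0$. The reverse model $\Mr$ is the set of joint laws in which $Y$ has a strictly positive density and $\Pr(X \leq k \mid Y = y) = \sigma(\gamma_k - vy)$, for some $v \neq 0$ and $\gamma_1 < \dots < \gamma_{s-1}$. Since $(1 - \sigma(z))/\sigma(z) = e^{-z}$, the last condition says that
\begin{equation}
\frac{\Pr(X > k \mid Y = y)}{\Pr(X \leq k \mid Y = y)} = e^{vy - \gamma_k}, \qquad k = 1, \dots, s - 1 .
\label{eq:rev}
\end{equation}

\begin{defn}[Distributional Identifiability]
The direction of the edge between $X$ and $Y$ is \textbf{distributionally identifiable} if no joint law belongs to both $\Mf$ and $\Mr$.
\end{defn}

By \eqref{eq:rev}, the ratio of the cumulative odds at any two cutpoints is free of $y$ in the reverse model. We choose the first and the last cutpoint because each of them splits off a single category. The resulting ratio \eqref{eq:omega} then has sums of category probabilities only in its numerator. In the forward model those probabilities are, up to a common factor, exponentials in $T(y)$, so multiplying out the numerator leaves a sum of exponentials with positive coefficients. The convexity of that sum yields the following result, which is Theorem~1 of \citet{mishra2026lpm}.

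\begin{thm}
\label{thm:bivariate}
Let $\Mf$ be the forward model \eqref{eq:fwd}, with any sufficient statistic $T$ and any strictly monotone link $\eta$, and let $\Mr$ be the reverse model \eqref{eq:rev}. If $s \geq 3$ and $Y$ has at least three points of support, then \textbf{the direction of the edge is distributionally identifiable}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:bivariate}.
\end{proof}

The two thresholds enter the proof once each. A third category makes the first and last cutpoints distinct, whereas $\Omega \equiv 1$ for every joint law when $s = 2$. A third support point is needed because a strictly convex function can take a value twice. Neither threshold can be lowered in general \citep[Theorems~2 and~3]{mishra2026lpm}.

The saving over the earlier proofs comes from eliminating $y$ instead of $T(y)$. The most economical route of Section~\ref{ss:related} needs two closed forms and their two second derivatives. It then needs a linear combination, with coefficients taken from the forward model, that cancels $T(y)$, and a comparison of the signs of those coefficients to ensure that the two curvatures reinforce each other. Here $y$ cancels in one multiplication, and every term of the product is convex whatever the sign of its exponent. None of those steps remains, and the category probabilities of the ordered logit are never computed.

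\begin{rmk}
The only property of the link used in the proof is $\eta(w) \neq \eta(2w)$. The predictor $vy$ may also be replaced by any function of $y$ that takes at least three values on every set of full measure, since the predictor cancels in \eqref{eq:omega} and serves only to show that $T$ takes three values.
\end{rmk}

\subsection{Multivariate Identifiability}

We now fix the type and the support of each of $d$ nodes, and compare two acyclic orientations of one skeleton. Among the edges on which they disagree, there is one that becomes an instance of the bivariate problem after conditioning on suitable other nodes.

\begin{thm}
\label{thm:multivariate}
Let $\G \neq \G'$ be DAGs with the same skeleton. Suppose that each edge they orient differently joins an ordinal node with at least three categories to an exponential-family node with at least three points of support. Then \textbf{no distribution is generated both by an ordinal-exponential LPM on $\G$ and by one on $\G'$}.
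\end{thm}
\begin{proof}
See Appendix~\ref{app:multivariate}.
\end{proof}

When the graphs differ in exactly one edge, Theorem~\ref{thm:multivariate} is Theorem~4 of \citet{mishra2026lpm}. When every edge of the skeleton is of the stated kind, it is their Theorem~5. As in that paper, faithfulness is not assumed.

\section{Conclusions}
\label{sec:conc}

The direction of an edge between an ordered-logit node and an exponential-family node is determined by the ratio of the two extreme cumulative odds, which is constant in one direction and strictly convex in the sufficient statistic in the other. This observation proves the main theorem of \citet{mishra2026lpm} at every parameter value, and a standard reduction carries it to graphs with a known skeleton. We have not revisited their converse theorems. The cancellation we use is specific to proportional odds, so it does not replace their sufficient condition for other cumulative links.

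\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:bivariate}}
\label{app:bivariate}

\begin{proof}
Suppose that one law belongs to both models, and for $t \in \mathbb{R}$ put
\[
f_x(t) \triangleq \pi_x \exp\big(\eta(wx)\, t - a(\eta(wx))\big), \qquad x = 1, \dots, s .
\]
By \eqref{eq:fwd}, the law of $X$ given $Y = y$ is proportional to $(f_1(t), \dots, f_s(t))$ at $t = T(y)$. Hence \eqref{eq:rev}, with $k = 1$ and $k = s - 1$, gives
\begin{equation}
\frac{f_2(t) + \dots + f_s(t)}{f_1(t)} = e^{vy - \gamma_1},
\qquad
\frac{f_1(t) + \dots + f_{s-1}(t)}{f_s(t)} = e^{\gamma_{s-1} - vy}
\label{eq:two}
\end{equation}
at $t = T(y)$ for almost every $y$, and so for three distinct $y$. As $v \neq 0$, the first identity determines $y$ from $t$, so the three values of $t$ are distinct as well. Multiplying the two identities shows that all three solve
\begin{equation}
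\sum_{i=2}^{s} \sum_{j=1}^{s-1} \frac{f_i(t)\, f_j(t)}{f_1(t)\, f_s(t)} = e^{\gamma_{s-1} - \gamma_1}.
\label{eq:product}
\end{equation}
Each summand has the form $c\, e^{\lambda t}$ with $c > 0$, and is thus convex on $\mathbb{R}$. Since $s \geq 3$, the pair $(i, j) = (s, 2)$ occurs in the sum, and its summand $f_2(t)/f_1(t)$ has $\lambda = \eta(2w) - \eta(w) \neq 0$. The left-hand side of \eqref{eq:product} is therefore strictly convex, and the equation has at most two solutions. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multivariate}}
\label{app:multivariate}

\begin{proof}
Take a counterexample with as few nodes as possible, let $p$ be the common density, and let $i$ be a sink of $\G$. If $i$ were also a sink of $\G'$, then integrating out $x_i$ would remove its factor from both factorizations \eqref{eq:markov}. The graphs agree on all edges at $i$ in that case, so they would still differ after its deletion, and we would have a smaller counterexample. Hence $i$ has a child in $\G'$.

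Fix a topological order of $\G'$. Let $j$ be the last $\G'$-child of $i$ in this order, and let $\C$ consist of the nodes before $j$ other than $i$. We have $j \to i$ in $\G$ and $i \to j$ in $\G'$, so the hypothesis applies to this edge. Every neighbor of $i$ is a parent or a child of $i$ in $\G'$, and so comes no later than $j$. Thus
\[
\Pa_{\G}(i) \subseteq \C \cup \{j\}, \qquad \Pa_{\G'}(j) \subseteq \C \cup \{i\}.
\]

Because $i$ is a sink of $\G$, the factor $p_i^{\G}$ is the conditional density of $X_i$ given all other variables. By the first inclusion, it is also the conditional density of $X_i$ given $(X_j, \vect{x}_{\C})$. Integrating the nodes after $j$ out of the factorization along $\G'$, last node first, shows that $p_j^{\G'}$ is the conditional density of $X_j$ given $(X_i, \vect{x}_{\C})$. For almost every $\vect{x}_{\C}$, the conditional density of $(X_i, X_j)$ given $\vect{x}_{\C}$ therefore has the two expressions
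\begin{equation}
p(x_j \mid \vect{x}_{\C})\; p_i^{\G}\big(x_i \mid \vect{x}_{\Pa_{\G}(i)}\big)
= p(x_i \mid \vect{x}_{\C})\; p_j^{\G'}\big(x_j \mid \vect{x}_{\Pa_{\G'}(j)}\big),
\label{eq:pair}
\end{equation}
which agree for almost every $(x_i, x_j)$. The first factor on each side can be taken strictly positive, since $p$ is strictly positive.

Fix one such $\vect{x}_{\C}$. The parents in $\C$ now contribute only a constant to each of the two linear predictors in \eqref{eq:pair}. At the ordinal endpoint this shifts all the cutpoints in \eqref{eq:ord} by the same amount. At the other endpoint it replaces the link $\eta$ in \eqref{eq:exp} by $z \mapsto \eta(z + c)$ for a constant $c$, which is again strictly monotone. One side of \eqref{eq:pair} thus belongs to a forward model and the other to a reverse model, contradicting Theorem~\ref{thm:bivariate}.
\end{proof}

\end{document}
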